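# What Does It Cost to Be Your Own Reviewer? The Exact Price of Self-Interest in Owner-Assisted Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Isotonic Mechanism improves noisy review scores by asking an author to rank her own papers. Its guarantees assume that she knows the true ranking, that her utility is convex, and that she cares equally about all her papers. We determine what is achievable when her knowledge is arbitrary and either assumption on her utility is relaxed. The benchmark is the mean squared error of an ideal conference that knows the prior and sees all of her private information together with the reviews. For any symmetric utility, such as the number of accepted papers, a truthful ranking mechanism attains twice this error. For paper-specific utilities that are convex and equal up to a factor $K$, a new Discount Mechanism attains $K$ times this error. Both guarantees hold in every best response, up to a term that vanishes as the number of papers grows, and need a vanishing fraction of extra reviews.

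We then prove that the factors $2$ and $K$ are optimal among all mechanisms without payments, including randomized and interactive ones. When marginal utilities lie in $[1,K]$ and beliefs are independent across the $n$ papers, a closed-form rule needs no extra reviews. It attains $K$ times the author's own prediction error, with a remainder of the optimal order $n^{-1/2}$.

## 1. Introduction

Large machine learning conferences judge tens of thousands of submissions from a few noisy reviews each. Authors know much that reviewers miss, but they also want high scores. Su (2021, 2026) showed how their knowledge can be used all the same. In his Isotonic Mechanism, an author ranks her submissions, and the review scores are projected onto the cone defined by that ranking. Reporting the true ranking is optimal, and the projected scores are more accurate than the raw ones. The mechanism was tested at ICML 2023 and used to flag submissions at ICML 2026 (Su et al. 2025, 2026).

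Three assumptions limit its use in decisions. The author must know the true ranking, although coauthors often disagree about it (Rastogi et al. 2022). Her utility must be convex, which fails if she counts acceptances. It must also be the same for every paper, which fails if she favors a first-authored paper or that of a graduating student. The last two objections were central in the published discussion of the ICML experiment, and the rejoinder calls for mechanisms that account for them (Su et al. 2026). Su (2026, Section 7) lists author uncertainty, nonconvex utility, and optimization over all estimation approaches as open problems.

### 1.1. The price of self-interest

Let $R\in[0,1]^n$ be the ground-truth scores of an author's papers. She observes an arbitrary private signal $S$, and the conference observes reviews $y$. Throughout, $\|v\|^2=\frac1n\sum_i v_i^2$. If the conference knew the prior and could read $S$, its error would be

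$$\mathrm{OPT}=\mathbb E\,\big\|\mathbb E[R\mid S,y]-R\big\|^2 .$$

The actual conference knows neither the prior, nor the quality of the signal, nor the utility. We ask for the smallest $C$ such that one mechanism guarantees mean squared error at most $C\cdot\mathrm{OPT}+o(1)$, uniformly, when the author acts in her own interest. We call this number the *price* of a class of utilities.

**Theorem 1.1** (full statements in Theorems 1 and 2). *The factor $2$ is attainable for all symmetric utilities. The factor $K$ is attainable for all additive utilities in which no paper's marginal utility at a score exceeds $K$ times any paper's marginal utility at a higher score.*

For $K=1$ the second class is exactly Su's. Under his assumption on utility, then, the ideal error is attainable however much or little the author knows.

### 1.2. Can another mechanism do better?

The obstacle is that a well-informed author can feign ignorance. She can, for instance, present a weak favorite as indistinguishable from her stronger papers. To deter this, the conference must distort the scores of authors who really are uncertain. We compute the necessary distortion exactly.

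**Theorem 1.2** (full statement in Theorem 3). *No mechanism attains a factor below $2$, even if the author is known to maximize her number of acceptances. No mechanism attains a factor below $K$, even if her utility is linear with private weights in $\{1,K\}$.*

| Author's utility | Price |
|---|---|
| One convex function for all papers | $1$ |
| Symmetric, of any shape | $2$ |
| Paper-specific, convex and equal up to a factor $K$ | $K$ |

### 1.3. Related work

The Isotonic Mechanism has been extended to exponential families (Yan et al. 2025) and to overlapping ownership (Guo et al. 2023), in both cases with each author applying one convex function to all her papers. Wen et al. (2026) remove convexity when only the top paper matters. Zhang et al. (2023) elicit truthful rankings from authors who value acceptance and have noisy signals, by reviewing papers sequentially. To our knowledge, no earlier work bounds the error against the full-information Bayes risk for arbitrary beliefs, or determines the best such bound over all mechanisms.

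Checking claims against limited evidence is an established approach (Naghizadeh and Liu 2013, Carroll and Egorov 2019, Ball and Kattwinkel 2025, Dai et al. 2025). We borrow several specific ideas.

- Fixing the outcomes and letting an agent allocate them goes back to Jackson and Sonnenschein (2007), Chakraborty and Harbaugh (2007), and Frankel (2014).
- Blau and Michaeli (2018) observed that forcing an estimator to have the distribution of its target at most doubles its squared error. Theorem 1 combines this with the previous idea.
- Our accuracy lottery is a binarized quadratic scoring rule (Hossain and Okui 2013).
- Lemma 1 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Credit that passes down a ranking also appears, in a different form, in the credit pool of Zhang et al. (2023).

The main new contributions are the Discount Mechanism with its sharp analysis, and the two lower bounds.

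### 1.4. Organization of the paper

Section 2 gives the model and the mechanisms, Section 3 the lower bounds, and Section 4 extensions. Section 5 contains the main proofs, and Section 6 discusses what remains open.

## 2. Two owner-assisted mechanisms

**Assumption 1** (Reviews). Paper $i$ has a review distribution $\nu_i$ on $[0,1]$ with mean $R_i$. Given $\nu=(\nu_1,\dots,\nu_n)$ and $S$, all reviews are independent, and those of paper $i$ have law $\nu_i$. Each paper receives a fixed number $\ell$ of ordinary reviews, collected in $y$. The conference may commission extra reviews.

**Assumption 2** (Author's information). The joint law of $(\nu,S)$ is arbitrary. The author knows this law and observes $S$. The conference knows neither.

**Remark 1.** Noise may differ between papers, and beliefs may be correlated in any way. An author who knows only the true ranking is a special case, in which $\mathrm{OPT}=O(n^{-2/3})$ by the risk bound for isotonic regression (Zhang 2002).

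A *mechanism* is any protocol to which the conference commits. It may exchange messages, disclose and commission reviews, and randomize. It ends with scores $\widehat R\in\mathbb R^n$. A *best response* is a strategy maximizing $\mathbb E\,U(\widehat R)$, where $U$ is the author's utility. An *instance* is a law of $(\nu,S)$ together with a utility. We write $\mathrm{MSE}=\mathbb E\|\widehat R-R\|^2$.

**Definition 1** (Utility classes). All utilities are nondecreasing and satisfy $U(\mathbf 1)>U(\mathbf 0)$. The class $\mathcal U_{\rm sym}$ consists of those invariant under permutations of the coordinates. For $K\ge1$, the class $\mathcal U_K$ consists of those of the form $\sum_iU_i(x_i)$ with

$$\frac{U_j(v)-U_j(u)}{v-u}\le K\,\frac{U_i(v')-U_i(u')}{v'-u'}\qquad\text{for all } i,j \text{ and } u<v\le u'<v'. \tag{1}$$

**Remark 2.** For $K=1$, condition (1) says that the $U_i$ are one convex function up to additive constants. The class $\mathcal U_K$ contains $\sum_iw_if(x_i)$ for nondecreasing convex $f$ and stakes $w_i\in[1,K]$. It also contains all additive utilities with slopes in $[1,K]$, whatever their shape.

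**Definition 2.** A factor $C$ is *attainable* for a class if the following holds for every $\delta>0$ and all large $n$. There is a mechanism with at most $\delta n$ extra reviews such that, in every instance with utility in the class, best responses exist and all satisfy $\mathrm{MSE}\le C\cdot\mathrm{OPT}+\delta$. The *price* of the class is the infimum of the attainable factors.

Both mechanisms show the author her reviews before she reports, so that she combines the two sources of information herself. Let $\mathcal G$ denote what she knows when she reports, and put

$$\mu_i=\mathbb E[R_i\mid\mathcal G],\qquad \rho_i^2=\operatorname{Var}(R_i\mid\mathcal G).$$

Since $\mathcal G$ includes $S$ and $y$, we have $\mathbb E\|\rho\|^2\le\mathrm{OPT}\le1/4$.

Both mechanisms also break indifference with the *accuracy lottery* for a vector $x\in[0,1]^n$. It draws a uniformly random paper $I$ and a fresh review $Y$ of it. It then outputs $\mathbf 1$ with probability $1-(Y-x_I)^2/2$, and $\mathbf 0$ otherwise. Given $\mathcal G$, the probability of winning is

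$$p_0-\tfrac12\|x-\mu\|^2, \tag{2}$$

where $p_0$ does not depend on $x$.

### 2.1. Nonconvex utility

The **Quota Mechanism** has an integer parameter $m\ge1$. Let $\varepsilon=m^{-1/4}$.

1. Sample $m$ papers uniformly with replacement, and average $m$ fresh reviews of each. Let $\widehat Q$ be the nonincreasing quantile function of these $m$ averages. Set $q_k=n\int_{(k-1)/n}^{k/n}\widehat Q$ for $k=1,\dots,n$.
2. Show the author $q$ and all reviews. She reports a ranking $\pi$. Set $x_{\pi(k)}=q_k$.
3. With probability $1-\varepsilon$ output $x$. Otherwise run the accuracy lottery for $x$.

**Theorem 1.** *Under Assumptions 1 and 2, for every $U\in\mathcal U_{\rm sym}$, ranking the papers by $\mu_i$ is a best response to the Quota Mechanism. Every best response satisfies*

$$\mathrm{MSE}\le2\,\mathrm{OPT}+4m^{-1/4}.$$

### 2.2. Unequal stakes

A quota fails when stakes differ, because the author hands the high scores to her favorites. The next mechanism lets her assess her papers freely and deducts a multiple of her audited error. Fix $K>1$ and an integer $m\ge2$, and set

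$$\beta^2=\frac{K+1}2,\qquad \kappa^2=\frac{K-1}2,\qquad \varepsilon=m^{-1/40},\qquad\theta=\varepsilon^3,\qquad H=2+\frac{\beta(1+\kappa)}{\beta-1}.$$

A *claim* consists of a requested score $x\in[0,1]$, a self-assessment $a\in[0,H]$, and an error bar $t\in[0,H]$. All three are multiples of $\theta$, and they must satisfy

$$x\le a-\beta t\qquad\text{or}\qquad x=0.$$

The pair $(x,t)$ is the *cell* of the claim. The *deficit* of a vector $c$ indexed by cells is

$$D(c)=\sum_t\ \max_{\tau>0}\Big(-\sum_{x\ge\tau}c(x,t)\Big)_+ .$$

An *audit* draws a uniformly random paper and obtains two fresh reviews $Y,Y'$ of it. The **Discount Mechanism** runs as follows.

1. Draw $N$ uniformly from $\{0,\dots,m-1\}$ and conduct $N$ audits. Show the author their results and the ordinary reviews.
2. The author submits a claim $(x_i,a_i,t_i)$ for every paper.
3. Conduct $m$ more audits. If the $k$th draws paper $i$, let $Z_k$ be the vector equal to $t_i^2-(Y-a_i)(Y'-a_i)$ in the cell of that paper and zero elsewhere. Let $\widehat c=\frac1m\sum_kZ_k$. The report *passes* if $D(\widehat c)\le\theta^2$.
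4. If it fails, output $\mathbf 0$. If it passes, output $(1-\varepsilon)x$ with probability $1-\varepsilon$, and otherwise run the accuracy lottery for $x$.

The product $(Y-a_i)(Y'-a_i)$ is unbiased for $(R_i-a_i)^2$. Step 3 therefore checks that, among papers with error bar $t$ and requested score at least $\tau$, the mean squared error of the self-assessments is at most $t^2$. Accuracy on high-scoring papers can excuse error on lower ones, but not conversely. This matters because an author with convex utility may care very little about her lowest scores.

**Theorem 2.** *Let $K>1$ and $n\ge m$. The Discount Mechanism uses at most $4m$ extra reviews. Under Assumptions 1 and 2, for every $U\in\mathcal U_K$, best responses exist and all satisfy*

$$\mathrm{MSE}\le K\cdot\mathrm{OPT}+O(m^{-1/40}),$$

*where the implied constant depends only on $K$.*

**Remark 3.** For $\mathcal U_1$, run the mechanism with $K=1+\delta$. Since $\mathrm{OPT}\le1/4$, the factor $1$ is attainable. The Isotonic Mechanism itself attains no finite factor. If the $R_i$ are independent fair bits, reviews are exact, and the author is uninformed, then $\mathrm{OPT}=0$, while isotonic regression along her ranking has error tending to $1/4$.

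## 3. Is a smaller factor possible?

The lower bounds hold even when the conference has several advantages. It knows that reviews of a paper of quality $r$ have law $\nu^{(r)}$. It may adaptively use $Bn$ reviews in total, for any fixed $B$. It may select the best response it prefers. Finally, it need only compete with the author's own prediction error

$$\mathrm{OPT}_0=\mathbb E\big\|\mathbb E[R\mid S]-R\big\|^2\ \ge\ \mathrm{OPT}.$$

**Theorem 3.** *Fix $B$, and suppose $r\mapsto\nu^{(r)}$ is continuous in total variation at $1/2$. Consider either of the following cases.*

*(a) $C<2$, and $U(x)=\sum_i\mathbb 1\{x_i\ge1/2\}$.*

*(b) $K>1$, $C<K$, and $U(x)=\sum_iw_ix_i$ for a private $w\in\{1,K\}^n$.*

*Then there is $\delta>0$ with the following property. For every $n$ and every mechanism using at most $Bn$ reviews, there is an instance of this kind in which no best response satisfies $\mathrm{MSE}\le C\cdot\mathrm{OPT}_0+\delta$.*

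**Remark 4.** The continuity condition holds for Bernoulli and binomial reviews. The proof does not use boundedness of reviews, so it also covers additive Gaussian noise.

**Theorem 4.** *The price of $\mathcal U_{\rm sym}$ is $2$. For every $K\ge1$, the price of $\mathcal U_K$ is $K$.*

In particular, no finite factor is attainable when stakes are unrestricted. Nonconvexity alone has a bounded cost, while the cost of favoritism grows in proportion to its strength.

## 4. Extensions

**A closed form without extra reviews.** Suppose each paper has two ordinary reviews $y_i,y_i'$. Before seeing them, the author reports $a\in\mathbb R^n$ and a single number $t\ge n^{-1/4}$. The scores are

$$\widehat R_i=a_i-\frac\beta2\Big(t+\frac Qt\Big),\qquad Q=\frac1n\sum_j(y_j-a_j)(y_j'-a_j). \tag{3}$$

She will choose $t\approx\sqrt Q$. In effect, the rule subtracts $\sqrt{(K+1)/2}$ times her root mean squared error from each self-assessment. As in the square-root lasso (Belloni et al. 2011), the square root removes the need to know the scale of that error.

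**Theorem 5.** *Let $K>1$, and let $n$ be large enough in terms of $K$.*

*(a) Suppose the $\nu_i$ are independent given $S$. Let $U$ be any continuously differentiable function, additive or not, with all partial derivatives in $[1,K]$. Under rule (3), best responses exist and all satisfy $\mathrm{MSE}\le K\cdot\mathrm{OPT}_0+O(n^{-1/2})$, with a constant depending only on $K$.*

*(b) Consider any mechanism using only $\ell$ Bernoulli reviews of each paper. There is an instance as in (a), with $\mathrm{OPT}_0=0$, in which every best response has $\mathrm{MSE}\ge c_0n^{-1/2}$. Here $c_0>0$ depends only on $K$ and $\ell$.*

By Theorem 3(b), the factor $K$ in (a) is also optimal. The proof of Theorem 5 is in the Appendix.

**Truthful versions.** The Discount Mechanism and rule (3) allow some exaggeration and bound its effect. By the revelation principle, each has an exactly truthful version with the same error. The conference asks for the author's beliefs and utility, and plays a best response on her behalf.

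**Teams.** Both classes in Definition 1 are closed under positive linear combinations. Theorems 1 and 2 therefore cover coauthors of a common set of papers who collude to maximize a weighted sum of utilities from the class.

## 5. Proofs

### 5.1. Proof of Theorem 1

By symmetry, $U(x)=U(q)$ for every ranking. By (2) and $U(\mathbf 1)>U(\mathbf 0)$, the best responses are exactly the rankings that minimize $\|x-\mu\|$. The rearrangement inequality shows that ranking by $\mu$ is one of them. Equivalently, a best response minimizes $\mathbb E[\|x-R\|^2\mid\mathcal G]$ over arrangements $x$ of $q$.

Let $R^\downarrow$ be $R$ sorted in descending order. All entries lie in $[0,1]$, so $\|q-R^\downarrow\|^2\le\frac1n\sum_k|q_k-R^\downarrow_k|$. By the quantile formula for the 1-Wasserstein distance, this is at most the distance between the empirical law of the $m$ averages and that of $R_1,\dots,R_n$.

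Replacing each average by the true score of its paper moves the first law by at most $1/(2\sqrt m)$ in expectation. The remaining distance is the integral over $[0,1]$ of the absolute error of an empirical distribution function. Its mean is also at most $1/(2\sqrt m)$. Hence $\mathbb E\|q-R^\downarrow\|^2\le m^{-1/2}$.

Given $\mathcal G$, draw an independent copy $R'$ of $R$, and let $x'$ arrange $q$ in the order of $R'$. Since $x'$ is conditionally independent of $R$, optimality of $x$ gives $\mathbb E\|x-R\|^2\le\mathbb E\|x'-R\|^2$. The pair $(q,R')$ has the same law as $(q,R)$, so $\mathbb E\|x'-R'\|^2\le m^{-1/2}$. Also $\mathbb E\|R'-R\|^2=2\,\mathbb E\|\rho\|^2\le2\,\mathrm{OPT}$. By the triangle inequality,

$$\mathrm{MSE}\le\varepsilon+\big(\sqrt{2\,\mathrm{OPT}}+m^{-1/4}\big)^2\le2\,\mathrm{OPT}+4m^{-1/4}.\qquad\square$$

### 5.2. Proof of Theorem 2

Implied constants depend only on $K$. Normalize the utility so that $U_i(0)=0$ and $\frac1n\sum_iU_i(1)=1$. Put $V_i(x)=U_i((1-\varepsilon)x)$ and $V(x)=\frac1n\sum_iV_i(x_i)$. The $V_i$ satisfy (1). Apply (1) with $[u',v']=[1-\varepsilon,1]$ and average over the paper on the right side. This shows that every $V_i$ is $(K/\varepsilon)$-Lipschitz on $(-\infty,1]$.

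A *random report* draws the claims independently across papers from distributions determined by $\mathcal G$. Ordinary reports are a special case. The *credit* of a claim for paper $i$ is

$$t^2-(a-\mu_i)^2-\rho_i^2 .$$

The vector $c=\mathbb E[Z_1\mid\mathcal G]$ lists the expected total credit in each cell, divided by $n$. We call $D(c)$ the *true deficit* of the report.

The proof rests on two lemmas. The first says that the test is reliable. The second says that a report which nearly passes can be replaced by an accurate one at almost no cost to the author.

**Lemma 1.** *There is a $\mathcal G$-measurable $\eta\ge0$ with $\mathbb E\eta=O(\varepsilon^2)$ such that every random report satisfies $\mathbb P\big(|D(\widehat c)-D(c)|>\theta^2\mid\mathcal G\big)\le\eta$.*

**Lemma 2.** *Fix $\mathcal G$ and a report with requested scores $x$ and true deficit at most $2\theta^2$. There is a random report with true deficit zero whose requested scores $\widetilde x$ satisfy*

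$$\mathbb E\,V(\widetilde x)\ge V(x)-O(\theta/\varepsilon),\qquad \mathbb E\|\widetilde x-\mu\|^2\le(K-1)\|\rho\|^2+O(\theta).$$

*Proof of Theorem 2.* There are finitely many reports, so best responses exist. Condition on $\mathcal G$. Fix an optimal report, with requested scores $x$ and failure probability $f$.

The author's payoff per paper is the expectation of

$$\mathbb 1\{\text{pass}\}\Big[(1-\varepsilon)V(x)+\varepsilon\big(1-\tfrac12(Y-x_I)^2\big)\Big].$$

The bracket lies in $[\varepsilon/2,1]$. By (2), its mean is

$$W(x)=(1-\varepsilon)V(x)+\varepsilon p_0-\tfrac\varepsilon2\|x-\mu\|^2 .$$

So her payoff is at most $1-f$, and also at most $W(x)-\varepsilon f/2$. Requesting zero for every paper always passes and earns at least $\varepsilon/2$. Hence $1-f\ge\varepsilon/2$.

Suppose $\eta<\varepsilon/2$. Then the true deficit is at most $2\theta^2$, since otherwise Lemma 1 would give $1-f\le\eta$. The random report of Lemma 2 fails with probability at most $\eta$, so it earns at least $\mathbb E\,W(\widetilde x)-\eta$. Optimality gives $W(x)-\varepsilon f/2\ge\mathbb E\,W(\widetilde x)-\eta$. Inserting Lemma 2 and $\theta=\varepsilon^3$, we get

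$$\|x-\mu\|^2+f\le(K-1)\|\rho\|^2+O(\varepsilon)+2\eta/\varepsilon .$$

The lottery and the factor $1-\varepsilon$ add at most $3\varepsilon$ to the squared error. Thus

$$\mathbb E\big[\|\widehat R-R\|^2\mid\mathcal G\big]\le\|x-\mu\|^2+\|\rho\|^2+f+3\varepsilon\le K\|\rho\|^2+O(\varepsilon)+2\eta/\varepsilon .$$

If $\eta\ge\varepsilon/2$, the final bound holds because the error is at most $1$. Taking expectations completes the proof. $\square$

#### 5.2.1. Proof of Lemma 2

We reduce the lemma to a statement about two papers. Define

$$g_i(x,t)=t^2-(x+\beta t-\mu_i)_+^2-\rho_i^2,\qquad s_i=\mu_i-\kappa\rho_i .$$

Thus $g_i(x,t)$ is the largest credit subject to $a\ge x+\beta t$, attained at $a=\max(\mu_i,x+\beta t)$. Since $\kappa^2=\beta^2-1$,

$$\max_{t\ge0}\big[t^2-(\beta t-b)_+^2\big]=\begin{cases}b^2/\kappa^2,&b\ge0,\\-b^2,&b<0.\end{cases} \tag{4}$$

Consequently, $\max_{t\ge0}g_i(x,t)$ is positive for $x<s_i$, zero for $x=s_i$, and negative for $x>s_i$. So $s_i$ is the highest score that paper $i$ can support alone.

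We also need the Kantorovich inequality: a random variable $e$ with values in $[v,Kv]$, where $v>0$, satisfies

$$\mathbb Ee^2\le\frac{(K+1)^2}{4K}(\mathbb Ee)^2=\frac{\beta^4}K(\mathbb Ee)^2 . \tag{5}$$

To see this, take expectations in $e^2\le(K+1)ve-Kv^2$ and maximize over $v$.

Fix two papers, labeled 1 and 2, and masses $p_1,p_2>0$ with sum $1$. Call $(x_1,x_2)$ *covered* if $x_1\ge x_2$ and some $t\ge0$ satisfies

$$g_1(x_1,t)\ge0,\qquad p_1g_1(x_1,t)+p_2g_2(x_2,t)\ge0 .$$

**Lemma 3.** *If $(x_1,x_2)$ is covered, there is $(x_1',x_2')\in[-\kappa,1]^2$ such that*

*(i) $(x_1',x_2')$ is covered or equals $(s_1,s_2)$;*

*(ii) $x_1'\ge x_1$ and $p_1(x_1'-x_1)+Kp_2(x_2'-x_2)\ge0$;*

*(iii) $\sum_ip_i(x_i'-\mu_i)^2\le(K-1)\sum_ip_i\rho_i^2$.*

*Proof of Lemma 2.* **Splitting the report.** Fix an error bar $t$. List the papers with this error bar and a positive requested score in descending order of score. Among ties, put papers with nonnegative credit first. Go down the list, letting each paper with negative credit draw on the unused positive credit of earlier papers for as long as it lasts.

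The total left unpaid is the largest shortfall of a partial sum of credits below zero. By the tie-breaking rule, a nonzero maximal shortfall occurs at the end of a block of ties. Summed over $t$, the unpaid amount is therefore $nD(c)$.

Write $\gamma_i$ for the credit of paper $i$. If paper $j$ drew an amount $h>0$ from paper $i$, form a *pair* from the fraction $h/\gamma_i$ of paper $i$ and the fraction $h/|\gamma_j|$ of paper $j$. Its total credit is zero. With masses proportional to these fractions, $(x_i,x_j)$ is covered.

Call each remaining fraction of a paper a *single*, including the papers with $x_i=0$. The fractions $\phi_j$ of singles with positive score and negative credit satisfy

$$\frac1n\sum_j\phi_j|\gamma_j|=D(c)\le2\theta^2 . \tag{6}$$

**New scores.** Give each pair the scores from Lemma 3, and give a single from paper $i$ the score $s_i$. Let each paper independently choose one of its fractions, with probability equal to the size of that fraction. Call the resulting vector $x'$. By (iii) and $\kappa^2\le K-1$, we have $\mathbb E\|x'-\mu\|^2\le(K-1)\|\rho\|^2$.

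No pair loses utility. This is clear if neither score falls. Otherwise the lower score falls over an interval to the left of the interval over which the higher score rises. Then (1) and (ii) give

$$p_2\big[V_2(x_2)-V_2(x_2')\big]\le p_1\big[V_1(x_1')-V_1(x_1)\big].$$

A single with positive score and nonnegative credit has $x_i\le s_i$, so it loses nothing. For a single with positive score and negative credit,

$$g_j\big(x_j-\beta\sqrt{|\gamma_j|},\ t_j+\sqrt{|\gamma_j|}\big)\ge\gamma_j+|\gamma_j|=0,$$

so $s_j\ge x_j-\beta\sqrt{|\gamma_j|}$. By (6), Cauchy–Schwarz, and the Lipschitz bound, these singles lower $\mathbb E\,V$ by $O(\theta/\varepsilon)$. Papers with $x_i=0$ will lose nothing, because the final scores are nonnegative.

**Valid claims.** If a pair was sent to $(s_1,s_2)$, treat it from now on as two singles. For each single choose $t'$ with $g_i(s_i,t')=0$. For each remaining pair choose a common $t'$ witnessing that it is covered. Set $a'=\max(\mu_i,x'+\beta t')$.

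In both cases, nonnegative total credit and $\mu_i-x'\le1+\kappa$ imply $t'\ge\beta t'-(1+\kappa)$. Hence $t'\le(1+\kappa)/(\beta-1)$. With $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$ denoting rounding to multiples of $\theta$, put

$$\widetilde a=\lceil a'\rceil,\qquad\widetilde t=\lceil t'\rceil+\theta,\qquad\widetilde x=\big(\lfloor x'-2\beta\theta\rfloor\big)_+ .$$

These are valid claims. Each self-assessment moves by at most $\theta$, while each error bar grows by at least $\theta$. By the triangle inequality in $L^2$, the credit remains nonnegative for every single, for the upper member of every pair, and for every pair as a whole.

The members of a pair still share an error bar, and their scores remain ordered. So each sum $\sum_{x\ge\tau}c(x,t)$ includes neither member, the upper member only, or both. The true deficit is therefore zero.

Finally, $\widetilde x_i\ge x_i'-O(\theta)$ and $|\widetilde x_i-\mu_i|\le|x_i'-\mu_i|+O(\theta)$. Both bounds follow. $\square$

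*Proof of Lemma 3.* Since $g_1(x_1,t)\ge0$, we have $x_1\le s_1$. If also $x_2\le s_2$, take $x'=(s_1,s_2)$. So assume $x_2>s_2$.

Let $\Phi(z)=\max_{t\ge0}\sum_ip_ig_i(z_i,t)$, a continuous function of $z$. Let $\mathcal Z$ be the set of $z\in\mathbb R^2$ with

$$z_1\ge x_1,\qquad z_1\ge z_2\ge s_2,\qquad p_1(z_1-x_1)+Kp_2(z_2-x_2)\ge0,\qquad\Phi(z)\ge0 .$$

It contains $x$. For $z\in\mathcal Z$ we have $g_2(z_2,t)\le0$ for all $t$, so $g_1(z_1,t)\ge0$ at the maximizing $t$. Thus $z$ is covered and $z_1\le s_1$. In particular, $\mathcal Z$ is a compact subset of $[-\kappa,1]^2$.

Choose $z\in\mathcal Z$ maximizing $p_1z_1+p_2z_2$. If $z_2=s_2$, then $x'=(s_1,s_2)$ has all three properties. Otherwise take $x'=z$, so that only (iii) needs proof. We have $\Phi(z)=0$, for otherwise both coordinates could be raised equally.

Write $b_i=\mu_i-z_i$ and $\bar\rho^2=\sum_ip_i\rho_i^2$. Then $b_1\ge\kappa\rho_1\ge0$ and $b_2<\kappa\rho_2$.

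*Case 1: $b_1\le b_2$.* Replacing $b_2$ by $b_1$ cannot increase $\Phi$, so (4) gives $0\ge b_1^2/\kappa^2-\bar\rho^2$. Also $p_2b_2^2\le\kappa^2p_2\rho_2^2\le\kappa^2\bar\rho^2$. Hence

$$\sum_ip_ib_i^2\le2\kappa^2\bar\rho^2=(K-1)\bar\rho^2 .$$

*Case 2: $b_1>b_2$.* Let $t$ attain $\Phi(z)$, and put $e_i=(\beta t-b_i)_+$, so that $e_1\le e_2$. Since $g_2(z_2,t)<0$, we have $g_1(z_1,t)>0$, which forces $t>0$. Stationarity in $t$ gives $\sum_ip_ie_i=t/\beta>0$.

Move $z$ slightly in the direction $(Kp_2,-p_1)$. This preserves the linear constraints of $\mathcal Z$ and strictly increases the objective. It changes $\sum_ip_ig_i(z_i,t)$ at the rate $2p_1p_2(e_2-Ke_1)$. Maximality therefore forces $e_2\le Ke_1$.

It follows that $0<e_1\le e_2\le Ke_1$. So $b_i=\beta t-e_i$, and (5) gives $\sum_ip_ie_i^2\le\beta^2t^2/K$. Using $\Phi(z)=0$,

$$\bar\rho^2=t^2-\sum_ip_ie_i^2\ge\frac{K-1}{2K}\,t^2,\qquad\sum_ip_ib_i^2=(\beta^2-2)t^2+\sum_ip_ie_i^2\le\frac{(K-1)^2}{2K}\,t^2 .$$

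These two inequalities give (iii). $\square$

#### 5.2.2. Proof of Lemma 1

We first show that Step 1 makes the author's beliefs nearly uncorrelated across papers. Let $\mathcal G_k$ be generated by $S$, $y$, and the first $k$ audits. Define

$$\Gamma_k=\frac1{n^2}\sum_{i,j}\sum_{p,q\in\{1,2\}}\big|\operatorname{Cov}(R_i^p,R_j^q\mid\mathcal G_k)\big|,\qquad\Psi_k=\frac1n\sum_i\sum_{p\in\{1,2\}}\mathbb E\operatorname{Var}(R_i^p\mid\mathcal G_k).$$

Note that $0\le\Psi_k\le1/2$. Condition on $\mathcal G_k$ and on the next audit drawing paper $j$. That audit reveals $T_1=Y$ and $T_2=YY'$. Each $T_q$ lies in $[0,1]$ and has mean $R_j^q$ given $\nu$ and $\mathcal G_k$. With $X=\mathbb E[R_i^p\mid\mathcal G_{k+1}]$, we get, under this conditioning,

$$\operatorname{Cov}(R_i^p,R_j^q)^2=\operatorname{Cov}(R_i^p,T_q)^2=\operatorname{Cov}(X,T_q)^2\le\operatorname{Var}(X).$$

Average over $i,j$ and sum over $p,q$. Cauchy–Schwarz and the law of total variance give $\mathbb E\Gamma_k^2\le8(\Psi_k-\Psi_{k+1})$. Averaging over $k<m$ yields $\mathbb E\Gamma_N\le2m^{-1/2}$.

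Now condition on $\mathcal G$, and let $|\cdot|$ be the ordinary Euclidean norm on vectors indexed by cells. The $Z_k$ are bounded and exchangeable, so

$$\mathbb E|\widehat c-c|^2\le O(1/m)+\big|\mathbb E[Z_1\cdot Z_2]-|c|^2\big| .$$

Suppose the two audits draw papers $i\ne j$. The claims of these papers are independent of each other and of $R$. So the contribution of $(i,j)$ to the last difference is an average, over claims, of

$$\mathbb 1\{\text{same cell}\}\operatorname{Cov}\big((R_i-a_i)^2,(R_j-a_j)^2\big).$$

These terms total $O(\Gamma_N)$, and the case $i=j$ contributes $O(1/n)$. Since $n\ge m$, we obtain $\mathbb E|\widehat c-c|^2=O(1/m+\Gamma_N)$ for every random report.

The function $D$ is 1-Lipschitz in $\ell_1$, and there are $O(\theta^{-2})$ cells. By Cauchy–Schwarz and Markov's inequality, the lemma holds with $\eta$ a constant multiple of $\theta^{-6}(1/m+\Gamma_N)$. Its mean is $O(\varepsilon^{-18}m^{-1/2})=O(\varepsilon^2)$. $\square$

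### 5.3. Proofs of Theorems 3 and 4

For random vectors, write $\langle u,v\rangle=\frac1n\sum_i\mathbb E[u_iv_i]$ and $\|u\|_*^2=\langle u,u\rangle$. The next lemma says that $Bn$ reviews cannot resolve small differences between individual papers.

**Lemma 4.** *Let $\omega_1,\dots,\omega_n$ be independent, and let $R_i$ be a function of $\omega_i$ with $|R_i-1/2|\le d$. Let $\mathcal F_i\subset\sigma(\omega_i)$. Suppose the author's strategy depends on $\omega$ only through $\mathcal F=\sigma(\mathcal F_1,\dots,\mathcal F_n)$, apart from what the mechanism discloses. Let $x$ be the output of a mechanism using at most $Bn$ reviews.*

*Let $\xi_i$ be a function of $\omega_i$ with $|\xi_i|\le M$ and $\mathbb E[\xi_i\mid\mathcal F_i]=0$. Then every $\mathcal F$-measurable vector $h$ with $\|x-h\|_*<\infty$ satisfies*

$$|\langle x-h,\xi\rangle|\le M\,\psi(d)\,\|x-h\|_* .$$

*Here $\psi$ depends only on $B$ and the review laws, and $\psi(d)\to0$ as $d\to0$.*

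In both parts of Theorem 3 we take $\delta=d^3$. We suppose that, for some $n$ and some mechanism, every instance has a best response with $\mathrm{MSE}\le C\cdot\mathrm{OPT}_0+d^3$. We derive a contradiction for small $d$. All $o(1)$ terms refer to $d\to0$ and are uniform in $n$ and the mechanism.

*Proof of Theorem 3(a).* Choose $p\in(0,1/2)$ so small that $(1-2p)^2+1-p>C(1-p)$. Independently for each paper, let $R_i=1/2-pd$ with probability $p$, and $R_i=1/2+(1-p)d$ otherwise. The mean is $\mu=1/2+(1-2p)d$ and the variance is $p(1-p)d^2$. Call a paper accepted if its score is at least $1/2$.

Consider first an author who observes $R$, so that $\mathrm{OPT}_0=0$. Accepting a low paper costs at least $p^2d^2$ in squared error. Her expected fraction of acceptances is thus at most $1-p+d/p^2$.

Next consider an author who observes nothing, and let $x$ be her scores. The informed author can copy her strategy, so the same bound on acceptances applies to $x$. Put $b=(x-\mu\mathbf 1)/d$. A rejected paper has $|b_i|\ge1-2p$, and hence

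$$\|b\|_*^2\ge(p-d/p^2)(1-2p)^2 .$$

Apply Lemma 4 with $\xi=(R-\mu\mathbf 1)/d$, and use $2\|b\|_*\le1+\|b\|_*^2$. This gives

$$Cp(1-p)+d\ \ge\ \|b-\xi\|_*^2\ \ge\ (1-o(1))\|b\|_*^2+p(1-p)-o(1).$$

For small $d$, the last two displays contradict the choice of $p$. $\square$

*Proof of Theorem 3(b).* We build a chain of authors. Each knows slightly more than the previous one, and each has just come to favor the papers about which she received bad news.

Assume without loss of generality that $C\ge1$. Put $\chi=(K-1)/(2\sqrt K)$, $\alpha=1-(K-1)s$, and $\lambda=1-(K+1)s$. Then

$$\lim_{s\downarrow0}\ \frac{\chi^2(1-\alpha^2)(1-\lambda^2)}{(1-\alpha)^2+\chi^2(\alpha-\lambda)^2}=\frac{4\chi^2(K^2-1)}{(K-1)^2+4\chi^2}=K-1 .$$

So we can fix a small $s>0$, and then an integer $T$, such that

$$\chi\sqrt{(1-\alpha^2)(1-\lambda^2)}>\sqrt{C-1}\,\Big[\sqrt{(1-\alpha)^2+\chi^2(\alpha-\lambda)^2}+\frac{2(1+\chi)}T\Big]. \tag{7}$$

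**The instances.** Independently for each paper, run a stationary Markov chain $u_i^0,u_i^1,\dots$. Its stationary law puts mass $1/(K+1)$ on $\sqrt K$ and the rest on $-1/\sqrt K$, so it has mean $0$ and variance $1$. At each step the chain keeps its state with probability $\lambda$ and is otherwise redrawn from this law. The vectors

$$\xi^k=\frac{u^{k+1}-\lambda u^k}{\sqrt{1-\lambda^2}}$$

are bounded martingale differences with $\|\xi^k\|_*=1$. Define

$$R=\tfrac12\mathbf 1-d\sqrt{1-\alpha^2}\sum_{k\ge0}\alpha^k\xi^k,\qquad\mu^k=\mathbb E[R\mid u^0,\dots,u^k],\qquad w^k=\mathbf 1+\chi u^k .$$

Then $|R_i-1/2|=O(d)$ and $\|R-\mu^k\|_*=d\alpha^k$. The entries of $w^k$ are $(K+1)/2$ and $(K+1)/(2K)$, so a fixed multiple of $w^k$ lies in $\{1,K\}^n$.

Each value of $(u^0,\dots,u^k)$ defines a *level-$k$ instance*. Its prior is the conditional law of $R$, there is no further signal, and the weights are $w^k$. Let $x^k$ be the output when the author plays the assumed best response for the realized level-$k$ instance. Put

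$$b^k=\frac{x^k-\mu^k}{d\alpha^k},\qquad M_k=\langle\mathbf 1,b^k\rangle,\qquad A_k=\langle u^k,b^k\rangle .$$

**Accuracy.** Averaging the assumed guarantee over level-$k$ instances gives

$$\Big\|b^k-\frac{R-\mu^k}{d\alpha^k}\Big\|_*^2\le C+d\alpha^{-2k}.$$

For $k\le T$, this bounds $\|b^k\|_*$, and Lemma 4 shows that the cross term is $o(1)$. Since $\mathbf 1$ and $u^k$ are orthonormal,

$$M_k^2+A_k^2\le\|b^k\|_*^2\le C-1+o(1). \tag{8}$$

**Incentives.** An author at level $k+1$ can play the strategy of the level-$k$ instance that her history extends. Therefore $\langle w^{k+1},x^{k+1}-x^k\rangle\ge0$. We have

$$\frac{x^{k+1}-x^k}{d\alpha^k}=\alpha b^{k+1}-b^k-\sqrt{1-\alpha^2}\,\xi^k,\qquad w^{k+1}=\mathbf 1+\chi\lambda u^k+\chi\sqrt{1-\lambda^2}\,\xi^k .$$

Lemma 4 gives $\langle b^k,\xi^k\rangle=o(1)$. Hence

$$\alpha(M_{k+1}+\chi A_{k+1})-(M_k+\chi\lambda A_k)\ge\chi\sqrt{(1-\alpha^2)(1-\lambda^2)}-o(1).$$

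Average this over $k=0,\dots,T-1$. The left side becomes

$$\frac1T\sum_{k<T}\big[(\alpha-1)M_k+\chi(\alpha-\lambda)A_k\big]+\frac\alpha T\big(M_T+\chi A_T-M_0-\chi A_0\big).$$

By (8) and Cauchy–Schwarz, this is at most the right side of (7) plus $o(1)$. That contradicts (7) for small $d$. $\square$

*Proof of Lemma 4.* Draw an infinite sequence of reviews for each paper in advance. Fix an integer $L$, and let $E_i$ be the event that at most $L$ reviews of paper $i$ are used. Then $\frac1n\sum_i\mathbb P(E_i^c)\le B/L$. Put $b=x-h$. By Cauchy–Schwarz, the events $E_i^c$ contribute at most $M\|b\|_*\sqrt{B/L}$ to $|\langle b,\xi\rangle|$.

Let $\mathcal H_i$ be generated by $\mathcal F$, the randomization of both parties, all reviews of the other papers, and the first $L$ reviews of paper $i$. The variable $b_i\mathbb 1_{E_i}$ is $\mathcal H_i$-measurable. In its contribution we may thus replace $\xi_i$ by $\varphi_i=\mathbb E[\xi_i\mid\mathcal H_i]$. By independence, $\varphi_i$ is a function of $\mathcal F_i$ and the first $L$ reviews of paper $i$, and we take this function bounded by $M$.

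We have $\mathbb E\varphi_i^2=\mathbb E[\xi_i\varphi_i]$. Feeding the function independent draws from $\nu^{(1/2)}$ in place of those reviews makes the right side zero. The substitution changes it by at most $2M^2L\Delta(d)$, where

$$\Delta(d)=\sup_{|r-1/2|\le d}\mathrm{TV}\big(\nu^{(r)},\nu^{(1/2)}\big).$$

So the lemma holds with $\psi(d)=\inf_L\big(\sqrt{B/L}+\sqrt{2L\Delta(d)}\big)$, which tends to zero with $d$. $\square$

*Proof of Theorem 4.* The upper bounds follow from Theorems 1 and 2 and Remark 3, with $m$ fixed in terms of $\delta$ and $K$. Theorem 3 gives the lower bounds for $\mathcal U_{\rm sym}$ and for $K>1$. For $K=1$, take an uninformed author, Bernoulli reviews, and independent $R_i$ uniform on $\{1/2-d,\,1/2+d\}$. Then $\mathrm{OPT}\le d^2$, while Lemma 4 gives $\mathrm{MSE}\ge(1-\psi(d)^2)d^2$ for every mechanism. So no factor below $1$ is attainable. $\square$

## 6. Discussion

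With many papers, an author's uncertainty alone costs the conference nothing beyond the information she lacks. Dropping convexity doubles the best guarantee, and allowing stakes that differ by a factor $K$ multiplies it by $K$. These losses are multiples of $\mathrm{OPT}$, so they vanish for an author who knows the true ranking. They appear only once uncertainty is part of the model.

The results have limits. The prices are worst-case ratios as $n\to\infty$, and the hard instances have authors much better informed than a single reviewer. For a poorly informed author, $K\cdot\mathrm{OPT}$ can exceed the error of the raw scores. The remainder in Theorem 2 decays far too slowly for practical use, and we have not optimized it. We also assume that the author's beliefs are correct in the Bayesian sense.

The main open question is the price of relaxing both assumptions on utility at once, that is, for $\sum_iw_if(x_i)$ with $w_i\in[1,K]$ and $f$ an arbitrary nondecreasing function. Theorem 3 shows that it is at least $\max(2,K)$. We do not know whether it is finite.

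## Appendix

*Proof of Theorem 5(a).* Condition on $S$, and define $\mu$ and $\rho$ with $\mathcal G=\sigma(S)$. Put $\gamma=n^{-1/2}$, $e=a-\mu$, and $P=\frac\beta2(t+Q/t)$. By independence,

$$\mathbb EQ=\|e\|^2+\|\rho\|^2,\qquad\operatorname{sd}(Q)\le\gamma(1+2\|e\|).$$

**Existence.** Let $\bar P=\mathbb EP$, so that $\bar P\ge\max(\beta\|e\|,\beta t/2)$. By the mean value theorem and (5), there is $w\in[1,K]^n$ with

$$\frac{U(a-\bar P\mathbf 1)-U(\mu)}n=\frac1n\sum_iw_i(e_i-\bar P)\le\Big(\frac1n\sum_iw_i\Big)\Big(\frac{\beta^2\|e\|}{\sqrt K}-\bar P\Big)\le-\Big(1-\frac\beta{\sqrt K}\Big)\bar P .$$

Here $\beta<\sqrt K$. Replacing $\bar P$ by $P$ changes the expected utility per paper by $O(n^{-1/4}(1+\bar P))$. For large $n$, the continuous payoff therefore tends to $-\infty$ as $(a,t)\to\infty$, and a maximum exists.

**First-order conditions.** At a maximum, let $w_i=\partial_iU(\widehat R)$, $\bar w=\frac1n\sum_iw_i$, and $\xi_i=(y_i+y_i')/2-\mu_i$. Stationarity in $a_i$ reads $\mathbb Ew_i=(\beta/t)\,\mathbb E[\bar w(e_i-\xi_i)]$. Thus

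$$e=\frac t\beta\,v+\zeta,\qquad v_i=\frac{\mathbb Ew_i}{\mathbb E\bar w},\qquad\zeta_i=\frac{\mathbb E[\bar w\xi_i]}{\mathbb E\bar w}.$$

The $\xi_i$ are orthogonal and bounded by $1$, so Bessel's inequality gives $\|\zeta\|\le K\gamma$. The entries of $v$ average to $1$ and differ by a factor of at most $K$. By (5),

$$\frac1n\sum_ie_i=\frac t\beta+O(\gamma),\qquad\|e\|\le\frac{\beta t}{\sqrt K}+O(\gamma). \tag{9}$$

Optimality in $t$ gives $t^2\ge\mathbb E[\bar wQ]/\mathbb E\bar w=\mathbb EQ+O(\gamma(1+t))$, with equality unless $t^2=\gamma$. Since $\mathbb EQ\ge0$, in both cases $t^2=\mathbb EQ+O(\gamma(1+t))$. Combining this with (9) shows that $t=O(1)$ and

$$t^2\le\frac{2K}{K-1}\|\rho\|^2+O(\gamma).$$

**Error.** Write $P=\beta t+J$, where $J=\beta(Q-t^2)/(2t)$ satisfies $\mathbb EJ^2=O(\gamma^2/t^2)$. By (9),

$$\mathbb E\|a-\beta t\mathbf 1-R\|^2=\mathbb EQ-2t^2+\beta^2t^2+O(\gamma)=\kappa^2t^2+O(\gamma).$$

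This is $O(t^2)$ because $t^2\ge\gamma$. By Cauchy–Schwarz, including $J$ adds $O(\gamma)$. The conditional error is therefore at most $\kappa^2t^2+O(\gamma)\le K\|\rho\|^2+O(\gamma)$. Averaging over $S$ finishes the proof. $\square$

*Proof of Theorem 5(b).* We use the second-moment method for mixtures (Ingster and Suslina 2003). Suppose every instance with known $R$ and linear weights in $\{1,K\}^n$ has a best response with $\mathrm{MSE}\le r^2$. Let $x$ be the output under such a strategy for $R=\frac12\mathbf 1$ and equal weights.

Put $d=n^{-1/4}/2$. For $\sigma\in\{\pm1\}^n$, consider the instance with $R=\frac12\mathbf 1-d\sigma$ and $w_i=\beta^2+\kappa^2\sigma_i\in\{1,K\}$. Its author earns at most $\frac1n\sum_iw_iR_i+Kr$ per paper. By copying the first strategy, she earns at least $\frac1{2n}\sum_iw_i-K\,\mathbb E_\sigma\|x-\frac12\mathbf 1\|$. Averaging over uniform $\sigma$ gives

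$$d\kappa^2\le Kr+K\,\mathbb E_{\rm mix}\big\|x-\tfrac12\mathbf 1\big\| .$$

Let $\Lambda$ be the likelihood ratio of the reviews under this mixture against $R=\frac12\mathbf 1$. Under the latter law,

$$\mathbb E\Lambda^2=\Big[\frac{(1+4d^2)^\ell+(1-4d^2)^\ell}2\Big]^n\le\cosh(4\ell d^2)^n\le e^{\ell^2/2}.$$

By Cauchy–Schwarz, $\mathbb E_{\rm mix}\|x-\frac12\mathbf 1\|\le e^{\ell^2/4}r$. Hence $r\ge d\kappa^2/\big(K(1+e^{\ell^2/4})\big)$, and $r^2$ is at least a constant times $n^{-1/2}$. $\square$
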